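# On the least number of subsolver steps for KKT systems, and a right transforming scheme that attains it asymptotically

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Right transforming iterations solve a KKT system with $m$ design parameters by means of a stationary subsolver, which they first apply to all $m$ columns of the coupling matrix. We determine how much of this work can be saved by any method. The subsolver is a black box that contracts the Euclidean norm by a fixed factor $r<1$. The Hessian and coupling blocks have norm at most one, the Hessian is bounded below by $-\nu I$ with $0\le\nu\le2$, and the reduced Hessian by $\kappa^{-1}I$. In exact arithmetic and with unrestricted state dimension, the worst-case number of state and adjoint steps needed for a relative residual $\epsilon\le1/2$ is

$$\frac{\frac m2\ln\big(\kappa(1+\nu\kappa)\big)+\ln\kappa+2\ln(1/\epsilon)}{\ln(1/r)}+O\Big(m\ln\big(2+m+\ln(\kappa/\epsilon)\big)\Big).$$

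The lower bound holds for all adaptive randomized methods and a single right hand side. The upper bound is attained by a modified right transforming scheme.

KEY WORDS: right transforming iterations; KKT systems; one-shot methods; matrix-vector complexity; lower bounds

## 1. INTRODUCTION

We study the cost of solving the optimality system

$$Kx=\begin{pmatrix}Q&S^T&B_1^T\\ S&0&B_2^T\\ B_1&B_2&C\end{pmatrix}\begin{pmatrix}y\\ \lambda\\ u\end{pmatrix}=\begin{pmatrix}b_y\\ b_\lambda\\ b_u\end{pmatrix}=b \tag{1}$$

for a state $y\in\mathbb R^n$, a multiplier $\lambda\in\mathbb R^n$ and design parameters $u\in\mathbb R^m$, when the state operator $S$ is accessible only through an iterative subsolver and its adjoint.

Linsenmann [1] analyzed right transforming (RT) iterations for (1), a technique that originates with Wittum [2]. If the subsolver has rate $r$ and each subproblem receives $k$ steps, the scheme converges for sufficiently large $k$, at a rate essentially bounded by a multiple of $r^k$. Its drawback is a pre-processing phase with one state and one adjoint subproblem per design parameter. For this reason [1, Section 6] proposes a second version that never forms the reduced Hessian.

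Many further savings are conceivable, since only one solution is wanted. A method may vary its inner accuracies, recycle earlier vectors, superimpose subproblems, or exchange state steps for adjoint steps. We show that, on the class of Assumption 2.1 and for fixed $r$, the least worst-case number $\mathcal N$ of subsolver steps satisfies

$$\mathcal N\ln(1/r)=\mathcal L+O(m\ln M),\qquad \mathcal L:=m\ln\chi+\ln\kappa+2\ln(1/\epsilon), \tag{2}$$

where

$$\chi:=\sqrt{\kappa(1+\nu\kappa)},\qquad M:=2+m+\ln(\kappa/\epsilon).$$

The three terms of $\mathcal L$ thus have exact coefficients, for every $m\ge1$. The total coefficient of $\ln\kappa$ is $m/2+1$ for convex objectives, and $m+1$ if only the reduced Hessian is known to be positive definite. The term $m\ln\chi$ is the cost of the state half of the RT pre-processing.

Convergence conditions for related schemes are known for approximate nullspace iterations [3] and for multi-step one-shot methods [4]. Quirynen, Gros and Diehl [5] recover the rate of the subsolver by iterating the sensitivities as well. Our algorithm builds on this idea, but freezes the sensitivities after finitely many steps. These works concern particular schemes.

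Lower bounds for arbitrary matrix-vector methods have been proved for unstructured systems. Braverman et al. [6] give a bound linear in the dimension. Dereziński, Epperly and Meyer [7] determine the dependence on condition number and accuracy within a factor of about four, and show that each large outlying singular value adds a constant cost; see also [8, 9]. The logarithmic cost per small outlier in the estimates of Axelsson and Lindskog [10] is an upper bound for conjugate gradients. None of these results yields (2). In (1) the black box is well conditioned, all other blocks are given explicitly, and the cost depends on $\nu$ as well as on the conditioning.

Two ideas in our proof have precedents. A determinant potential was used for eigenspace computation by Simchowitz, El Alaoui and Recht [11]. The persistence of a small eigenvalue in the unexplored part of a random matrix is the key to [6]. We hide a nearly singular $m\times m$ matrix in the reduced Hessian. A method that solved (1) too quickly would force this matrix to have a *second* small singular value far more often than it does.

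Section 2 fixes the model, and Section 3 proves the lower bound. Section 4 gives the matching algorithm and compares it with [1].

## 2. SUBSOLVER STEPS

### 2.1. Preliminaries

Let the subsolver be $z\mapsto\mathfrak Sz+Nf$ with $\mathfrak S=I-NS$. Multiplying the second block row of (1) by $N$ and the second block column by $N^T$, we may take $N=I$. All norms are Euclidean or spectral and refer to this normalized system. The Hessian and the reduced Hessian are

$$W:=\begin{pmatrix}Q&B_1^T\\ B_1&C\end{pmatrix},\qquad D:=\mathcal Z^TW\mathcal Z,\qquad\text{where }\mathcal Z:=\begin{pmatrix}-S^{-1}B_2^T\\ I_m\end{pmatrix}.$$

**Assumption 2.1.** *Let $m\ge1$, $0<r<1$, $\kappa\ge1$ and $0\le\nu\le2$. We have $S=I-\mathfrak S$ with $\|\mathfrak S\|\le r$. The matrices $Q,C$ are symmetric, $Q,B_1,B_2,C$ have norm at most one, and*

$$W\succeq-\nu I,\qquad D\succeq\kappa^{-1}I .$$

*The dimension $n$ is arbitrary.* ◇

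The value $\nu=0$ means convexity, whereas $\nu=2$ imposes no restriction.

**Definition 2.2.** A *step* is one product of $\mathfrak S$ or $\mathfrak S^T$ with a vector. A *method* receives the parameters, a tolerance $0<\epsilon\le1/2$, and $Q,B_1,B_2,C,b$. It accesses $\mathfrak S$ through steps only. All other measurable operations, including random choices, are exact and free. We write $\mathcal N$ for the least number of steps within which some method achieves

$$\|b-K\hat x\|\le\epsilon\|b\| \tag{3}$$

with probability at least $1/2$, for every $b$ and every system satisfying Assumption 2.1. ◇

Criterion (3) is the stopping test of [1]. Constants in $O(\cdot)$ depend on $r$ only. The orthogonal projector onto a subspace $\mathcal V$ is denoted by $\Pi_{\mathcal V}$, and $g:=1/(1-r)\ge\|S^{-1}\|$.

### 2.2. Runs on a random subsolver

Let $U$ be Haar distributed on the orthogonal group $\mathrm O(n)$, let $P$ consist of the first $m$ columns of $I_n$, and put

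$$\mathfrak S:=rU,\qquad T:=P^TS^{-1}P.$$

Consider a deterministic method with fixed explicit input that makes $\ell-2$ steps and returns $(\hat y,\hat\lambda,\hat u)$. We append the two steps $U\hat y$ and $U^T\hat\lambda$, and we assume $n\ge\ell+2m$.

Every step supplies a pair $(x_t,y_t)$ with $Ux_t=y_t$. In a state step $x_t$ is the query and $y_t$ the answer. In an adjoint step the roles are reversed. By linearity we may take each query to be a unit vector orthogonal to the earlier $x_j$, respectively $y_j$. A redundant query is replaced by any such vector. The pairs then form matrices $X,Y\in\mathbb R^{n\times\ell}$ with orthonormal columns, which we call the *run*, and

$$SX=X-rY,\qquad S^TY=Y-rX,\qquad \hat y\in\operatorname{ran}X,\qquad\hat\lambda\in\operatorname{ran}Y. \tag{4}$$

Let $X_t,Y_t$ denote the first $t$ columns. Given these, $U$ is uniform on $\{U:UX_t=Y_t\}$. This follows by induction from the invariance of Haar measure; compare [7, Theorem 3.1].

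Set $\mathcal K_t:=\operatorname{ran}(P,X_t,Y_t)$, $\mathcal K:=\mathcal K_\ell$ and $d:=m+2\ell$. We shall use two regularity conditions.

- **(R1)** For each $t$, the projection of the $t$-th answer onto the span of $\mathcal K_{t-1}$ and the $t$-th query has norm at most $1/d$.
- **(R2)** $\|\Pi_{\mathcal K}Ux\|\le\|x\|/d$ for all $x\in\mathcal K$ with $X^Tx=0$.

Both hold if at most $2d^2$ specified inner products have modulus at most $d^{-2}$. Conditionally, each is the product of a fixed unit vector with a uniform unit vector in a space of dimension at least $n-\ell$. The standard spherical cap estimate gives

$$\mathbb P(\text{(R1) or (R2) fails})\le4d^2\exp\big(-(n-\ell)/(2d^4)\big). \tag{5}$$

## 3. LOWER BOUND FOR ALL METHODS

The first two propositions limit what a run reveals about $T$.

**Proposition 3.1.** *A run satisfying (R1) determines $F,F'\in\mathbb R^{n\times m}$ such that*

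$$P^TF=P^TF'=I_m,\qquad F^TSX=0,\qquad F'^TS^TY=0,$$

$$\det(F^TF)\det(F'^TF')\le e^{O(m)}r^{-2\ell}. \tag{6}$$

*Proof.* Starting from $F_0=P$, we construct $F_t$ with columns in $\mathcal K_t$, $P^TF_t=I$ and $X_t^TF_t=rY_t^TF_t$. The last identity implies

$$E_t:=F_t^T(I-X_tX_t^T)F_t\succeq(1-r^2)F_t^TF_t. \tag{7}$$

Let $(x,y)$ be the next pair. Write the component of the answer orthogonal to $\mathcal K_t$ and to the query as $\gamma w$, where $\|w\|=1$ and $1-1/d\le\gamma\le1$. Set $F_{t+1}:=F_t+wc^T$ with

$$c:=\frac{F_t^T(x-ry)}{r\gamma}\quad\text{(state step)},\qquad c:=-\frac{F_t^T(x-ry)}{\gamma}\quad\text{(adjoint step)}.$$

The old identities persist, and $F_{t+1}^T(x-ry)=0$. With $f:=F_{t+1}^Tx$ we have $E_{t+1}=E_t+cc^T-ff^T$. In the inner product defined by $E_t^{-1}$, whose norm we write as $|\cdot|$,

$$\frac{\det E_{t+1}}{\det E_t}=(1+|c|^2)(1-|f|^2)+\langle c,f\rangle^2\le1+|c|^2-|f|^2 .$$

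In a state step, $f=F_t^Tx$, and $|f|\le1$ because $X_t^Tx=0$. By (R1) and (7), $|c-f/r|=O(1/d)$. The quotient is therefore at most $r^{-2}+O(1/d)$.

In an adjoint step, $f=rF_t^Ty$, $|f|=O(1)$ and $|c-f|=O(1/d)$. The quotient is at most $1+O(1/d)$.

If there are $\ell_1$ state steps, then $\ell\le d$ and (7) give $\det(F^TF)\le e^{O(m)}r^{-2\ell_1}$ for $F:=F_\ell$. Interchanging $X$ and $Y$ yields $F'$, with $\ell-\ell_1$ in place of $\ell_1$. □

**Proposition 3.2.** *Conditional on a run satisfying (R1), $T$ has a Lebesgue density $\phi$. There is a function $\phi_0\ge0$ with*

$$\mathbb P(T\in\mathcal E\text{ and (R2)}\mid\text{run})\le\int_{\mathcal E}\phi_0$$

*for all Borel sets $\mathcal E$, such that for all $T$ and all $p,q\in\mathbb R^m$*

$$\phi_0(T)\le2\phi(T+pq^T)\qquad\text{if }\ \|F'p\|\,\|Fq\|\le c_1n^{-2}. \tag{8}$$

*Here $c_1>0$ depends only on $r$.*

*Proof.* (i) *Change of variables.* The Möbius map $U\mapsto\tilde U:=(U-rI)S^{-1}$ is a diffeomorphism of $\mathrm O(n)$, and

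$$(1-r^2)S^{-1}=I+r\tilde U. \tag{9}$$

The condition $UX=Y$ is equivalent to $\tilde U(X-rY)=Y-rX$.

Let $n':=n-\ell$. Choose orthonormal bases $\tilde X,\tilde Y\in\mathbb R^{n\times n'}$ of the orthogonal complements of $\operatorname{ran}(X-rY)$ and $\operatorname{ran}(Y-rX)$, with $\tilde X^TP=\binom\Theta0$ and $\tilde Y^TP=\binom\Phi0$ for $m\times m$ matrices $\Theta,\Phi$. The unknown part of $\tilde U$ is $V:=\tilde Y^T\tilde U\tilde X\in\mathrm O(n')$. If $Z$ is its leading $m\times m$ block, then

$$T=T_0+\frac r{1-r^2}\,\Phi^TZ\Theta,$$

where $T_0$ is determined by the run.

Since $\operatorname{ran}F\subset\operatorname{ran}\tilde X$ and $P^TF=I$, the matrix $\Theta$ is invertible and $\|\Theta^{-T}q\|\le\|Fq\|$. Likewise $\|\Phi^{-T}p\|\le\|F'p\|$. Hence the shift in (8) changes $Z$ by $O(c_1n^{-2})$.

(ii) *The density of $V$.* For a variation $dV=V\Omega$ with $\Omega$ skew, (9) and $S\tilde U=US^T$ give

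$$(1-r^2)\,U^TdU=(S^T\tilde X)\,\Omega\,(S^T\tilde X)^T .$$

The density of $V$ with respect to Haar measure is thus proportional to $\prod_{i<j}s_is_j$, where the $s_i\in[1-r,1+r]$ are the singular values of $S^T\tilde X$. By (9), $S$ is a Lipschitz function of $V$. So the logarithm of this density is $O(n^2)$-Lipschitz in the spectral norm.

(iii) *The density of $Z$.* For $n'\ge2m$, the leading $m\times m$ block of a Haar matrix has density proportional to $\det(I-Z^TZ)^{(n'-2m-1)/2}$ on $\|Z\|<1$ [12, Chapter 7]. By invariance, the Haar matrix can be generated from $Z$ as follows. Take the classical dilation

$$\begin{pmatrix}Z&(I-ZZ^T)^{1/2}\\ (I-Z^TZ)^{1/2}&-Z^T\end{pmatrix}\oplus I_{n'-2m}$$

and multiply it on the two sides by $I_m\oplus R_1$ and $I_m\oplus R_2$, with independent Haar matrices $R_1,R_2$.

The density of $Z$ given the run is therefore the above determinant times the average over $R_1,R_2$ of the density in (ii), up to normalization. The dilation is Lipschitz on each ball $\|Z\|\le c'<1$. On such a ball the logarithm of the density of $Z$ is $O(n^2)$-Lipschitz, with a constant that also depends on $c'$.

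(iv) *Condition (R2) implies $\|Z\|\le c$ for some $c=c(r)<1$.* The first $m$ columns of $\tilde X$ and of $\tilde Y$ lie in $\mathcal K$. Let $\tilde x$ be a unit vector spanned by the former, and let $\alpha:=\operatorname{dist}(\tilde U\tilde x,\mathcal K)$. It suffices to bound $\alpha$ from below.

By (9), both $x:=S^{-1}\tilde x$ and $Ux=(x-\tilde x)/r$ are within $O(\alpha)$ of $\mathcal K$. Decompose $x=x_0+x_1+x_2$ with $x_0\in\operatorname{ran}X$, $x_1\in\mathcal K\cap(\operatorname{ran}X)^\perp$ and $x_2\perp\mathcal K$. Then $\|x_2\|=O(\alpha)$ and $Ux_0\in\mathcal K$, so $Ux_1$ is within $O(\alpha)$ of $\mathcal K$. Now (R2) gives $\|x_1\|=O(\alpha)$. As $\tilde x^TSX=0$, we obtain

$$1=\tilde x^TSx=\tilde x^TS(x_1+x_2)=O(\alpha).$$

The assertion follows with $\phi_0:=\phi\,\mathbf 1_{\{\|Z\|\le c\}}$, $c'=(1+c)/2$ and $c_1$ small. □

We next introduce the matrix $\Gamma\in\mathbb R^{m\times m}$ that will be hidden in the reduced Hessian. Put $\xi:=c_0m^{-14}$, where $c_0=c_0(r)>0$ is sufficiently small. The constants in the next two propositions are absolute, and in particular independent of $c_0$.

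- **Case I:** $\nu\kappa<\xi^{-7}$. The entries of $\Gamma$ are independent standard normal, and $\Xi:=\Gamma^T$.
- **Case II:** $\nu\kappa\ge\xi^{-7}$. We set $\Gamma:=(\Xi+\Omega)/2$. Here $\Xi=JJ^T$ with a standard normal $J\in\mathbb R^{m\times(m+1)}$, and $\Omega$ is an independent skew matrix with independent standard normal entries above the diagonal. The Wishart matrix $\Xi$ has density proportional to $e^{-\operatorname{tr}\Xi/2}$ on $\Xi\succ0$.

In both cases $\Gamma$ has a density $\pi\le e^{O(m^2)}$. Define

$$\mathcal H:=\{\Gamma:\ \|\Xi^{-1}e_1\|\ge1/\xi,\ \ \|\Xi^{-1}\|\le12m^2/\xi,\ \ \|\Gamma\|\le1/\xi\}.$$

The following estimates are of a standard kind. We write $\sigma_{m-1}$ for the second smallest singular value.

**Proposition 3.3.** *We have $\mathbb P(\mathcal H)\ge\xi/5$. If $m\ge2$, then $\mathbb P(\sigma_{m-1}(\Xi)\le t)\le m^8t^3$ for all $t>0$.*

*Proof.* Let $d_j:=1/\|\Xi^{-1}e_j\|$ in Case I and $d_j:=1/(\Xi^{-1})_{jj}$ in Case II. These have the law of $|N(0,1)|$ and the chi-square law with two degrees of freedom, respectively. Hence $t/3\le\mathbb P(d_j\le t)\le t$ for $t\le1$. Since $\|\Xi^{-1}e_1\|\ge1/d_1$, $\|\Xi^{-1}\|\le\sum_j1/d_j$ and $\mathbb E\|\Gamma\|^2=O(m^4)$,

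$$\mathbb P(\mathcal H)\ge\xi/3-\xi/12-O(m^4\xi^2)\ge\xi/5.$$

Suppose a matrix with $m$ columns has norm at most $t$ on some plane. By the Cauchy–Binet formula, an orthonormal basis of the plane has a $2\times2$ minor of modulus at least $1/m$. The plane therefore contains vectors of norm at most $m$ with entries $(1,0)$ and $(0,1)$ in the corresponding two positions. So two columns are within $mt$ of the span of the other $m-2$. In Case I this has probability at most $m^2(mt)^4$, which suffices. In Case II we apply the argument to $J^T$ and $\sqrt t$, and obtain $m^2(m\sqrt t)^6$. □

For nonzero $v,\omega\in\mathbb R^m$, let $\mathcal A(v,\omega)$ consist of those $\Gamma\in\mathcal H$ for which

$$\begin{aligned}&\|\Gamma v\|\le48\xi\|v\|\ \text{ and }\ \|\Gamma^T\omega\|\le48\xi\|\omega\|&&\text{(Case I)},\\ &\|\Xi v\|\le48\xi\|v\|&&\text{(Case II)}.\end{aligned}$$

**Proposition 3.4.** *Let $m\ge2$, and let $\mathcal V\subset v^\perp$ and $\mathcal W\subset\omega^\perp$ be subspaces with $\dim\mathcal V+\dim\mathcal W=m$. In Case II assume that, for some $\beta>0$,*

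$$\|\omega-\beta v\|\le2\xi^4\beta\|v\|. \tag{10}$$

*Let measurable functions $\psi_0,\psi\ge0$ satisfy $\psi_0(\Gamma)\le2\psi(\Gamma+pq^T)$ for all $\Gamma$ and all $p\in\mathcal W$, $q\in\mathcal V$ with $\|p\|\|q\|\le4/\xi$. Then, with an absolute constant $C_2$,*

$$\int_{\mathcal A(v,\omega)}\psi_0\,\pi\le\frac{C_2}\xi\int_{\mathcal B}\psi\,\pi,\qquad \mathcal B:=\{\Gamma:\sigma_{m-1}(\Xi)\le C_2m^2\xi\}.$$

*Proof.* Write $\mathcal A=\mathcal A(v,\omega)$. We decompose the matrix space into lines with directions $pq^T$, $p\in\mathcal W$, $q\in\mathcal V$. On every line that meets $\mathcal A$ we find a segment $\mathcal I\subset\mathcal B$ with two properties:

- its points are within $4/\xi$ of all points of $\mathcal A$ on the line;
- the conditional $\pi$-mass of $\mathcal A$ is at most $O(1/\xi)$ times that of $\mathcal I$.

On such a line $\sup_{\mathcal A}\psi_0\le2\inf_{\mathcal I}\psi$, and integration over the lines proves the claim.

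*Case I.* The space $\mathcal W':=(\mathcal W+\mathbb R\omega)^\perp$ has dimension $\dim\mathcal V-1$. Condition on $\Pi_{\mathcal W^\perp}\Gamma$, and choose a unit vector $q\in\mathcal V$ with $\Pi_{\mathcal W'}\Gamma q=0$.

Next condition on $\Gamma(I-qq^T)$. Choose a unit vector $z$ orthogonal to $\omega$ and to $\Gamma(\{v,q\}^\perp)$, and a unit vector $p\in\mathcal W$ of which $\Pi_{\mathcal W}z$ is a multiple. Finally condition on all remaining coordinates except $s:=p^T\Gamma q$. This leaves a line with direction $pq^T$ on which $s$ is standard normal.

Along this line $\Gamma v$ and $\Gamma^T\omega$ are constant, and $z^T\Gamma q=(z^Tp)s$. Suppose the line meets $\mathcal A$. Since $\Gamma^Tz\in\operatorname{span}\{v,q\}$, we have $\|\Gamma^Tz\|\le49\xi$ on $\mathcal I:=\{|s|\le\xi\}$. So $\Gamma^T$ has norm $O(\xi)$ on $\operatorname{span}\{z,\omega\}$ there, and $\mathcal I\subset\mathcal B$. The segment has mass at least $\xi/3$, and $|s|\le1/\xi$ on $\mathcal A$.

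*Case II.* Scale $v$ and $\omega$ so that $\|v\|=1$. By (10), $|p^Tv|\le2\xi^4\|p\|$ for $p\in\mathcal W$. The projection of $\mathcal W$ into $v^\perp$ is therefore injective, and its image meets $\mathcal V$ nontrivially. This gives a unit vector $q\in\mathcal V$ and $p=q+tv\in\mathcal W$ with $|t|\le3\xi^4$.

Consider the line $\Gamma_s=\Gamma_0-\frac s2pq^T$ through some $\Gamma_0\in\mathcal A$. Its points in $\mathcal A$ have $|s|\le4/\xi$. In this range,

$$\|\Xi_s-(\Xi_0-sqq^T)\|\le6\xi^3,\qquad \|\Omega_s-\Omega_0\|\le6\xi^3,\qquad \operatorname{tr}\Xi_s=\operatorname{tr}\Xi_0-s,$$

and $\Omega_s-\Omega_0$ has rank at most two.

Put $t_0:=\xi/(24m^2)>6\xi^3$, so that $\Xi\succeq2t_0I$ on $\mathcal H$. Let $s_*\in(0,2/\xi]$ be the largest $s$ with $\Xi_0-sqq^T\succeq t_0I$. All points of $\mathcal A$ on the line have $-4/\xi\le s\le s_*$. On this interval $\Xi_s\succ0$, and the Gaussian density of $\Omega_s$ varies by a factor $1+O(\xi^2)$. Hence $\pi(\Gamma_s)$ is within a factor two of a constant multiple of $e^{s/2}$. The segment $\mathcal I:=\{s_*-\xi\le s\le s_*\}$ thus has both required properties.

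It remains to show $\mathcal I\subset\mathcal B$. The symmetric matrix $\Xi_*:=\Xi_0-s_*qq^T-t_0I$ is singular, with $v^T\Xi_*v\ge t_0$ and $\|\Xi_*v\|=O(\xi)$. It therefore has a null vector $\alpha v+z$ with $z\perp v$ and $\|z\|=1$. Multiplying by $v^T\Xi_*$ gives $|\alpha|=O(\xi/t_0)=O(m^2)$, whence $\|\Xi_*z\|=O(m^2\xi)$. So $\sigma_{m-1}(\Xi_*)=O(m^2\xi)$. Finally, $\|\Xi_s-\Xi_*\|=O(\xi)$ on $\mathcal I$. □

We can now prove the lower bound.

**Theorem 3.5. Necessary number of subsolver steps**
*Fix $r\in(0,1)$. For all $m\ge1$, $\kappa\ge1$, $0\le\nu\le2$ and $0<\epsilon\le1/2$, the quantity of Definition 2.2 satisfies*

$$\mathcal N\ln(1/r)\ge m\ln\chi+\ln\kappa+2\ln(1/\epsilon)-O(m\ln M).$$

*This remains true if the class is restricted to systems with $\mathfrak S/r$ orthogonal and $n\le M^{O(1)}$.*

*Proof.* Take a method that meets Definition 2.2 with $\ell-2$ steps. We may assume $\ell\ln(1/r)\le\mathcal L$, so that $\ell=O(M^2)$. On inputs outside the class we extend the method arbitrarily, with the same number of steps. The argument has six parts.

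(i) *Choice of $n$, and small $\kappa$.* For any constant $C_3=C_3(r)$ we can choose $n\le M^{O(1)}$ so that the probability in (5) is at most $\exp(-C_3M^3)$. The constant is fixed in (v).

If $\kappa<\xi^{-6}$, then $m\ln\chi+\ln\kappa=O(m\ln M)$. In this case take $Q=0$, $B_1=B_2=0$, $C=I$ and $b=(Pe_1,Pe_1,0)$. Some run satisfies (R1) and (3). By (4), $F^T(S\hat y-Pe_1)=-e_1$, so $\|F\|\ge1/(\sqrt2\epsilon)$. The same holds for $F'$. Since $F^TF\succeq I$ and $F'^TF'\succeq I$, the assertion follows from (6). From now on let $\kappa\ge\xi^{-6}$.

(ii) *The hard systems.* Let $\Gamma$ be independent of $U$, and set

$$(\beta,\delta):=\begin{cases}\big(0,\ \xi^{-2}\kappa^{-1/2}\big)&\text{in Case I},\\ \big(\sqrt\nu,\ \xi^{-2}\nu^{-1/2}\kappa^{-1}\big)&\text{in Case II}.\end{cases}$$

Then $\delta\le\xi$ and $1\le\chi\delta\le M^{O(1)}$. In Case II we also have $\delta\le\xi^5\beta$. Define

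$$H:=T-\delta\Gamma,\qquad \eta:=\frac1{96m^2},\qquad\Lambda:=\frac1{8g}\operatorname{diag}(\eta,1,\dots,1).$$

The method receives $b=(0,0,e_1)$, $B_2=-\Lambda P^T$, and the symmetric matrix $W$ of the quadratic form

$$(y,u)\mapsto\|P^Ty+(\beta I-H)\Lambda u\|^2-\beta^2\|\Lambda u\|^2 .$$

Its explicit input depends on $(U,\Gamma)$ only through $H$. The reduced Hessian is

$$D=\Lambda\big(\beta\delta(\Gamma+\Gamma^T)+\delta^2\Gamma^T\Gamma\big)\Lambda .$$

For $\Gamma\in\mathcal H$ we have $\|H\|\le2g$, so $Q,B_1,B_2,C$ have norm at most one. Clearly $W\succeq-\nu I$. Moreover, $\kappa\lambda_{\min}(D)$ is at least $(\eta/8g)^2(12m^2\xi)^{-2}$ in Case I and at least $(\eta/8g)^2(12m^2\xi)^{-1}$ in Case II. Both numbers exceed one for small $c_0$.

Thus Assumption 2.1 holds on $\mathcal H$. By averaging and Proposition 3.3, we can fix the random choices of the method so that

$$\mathbb P(\Gamma\in\mathcal H\text{ and (3)})\ge\xi/10. \tag{11}$$

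(iii) *Consequences of success.* Let $\Gamma\in\mathcal H$ and suppose (3) holds. The vectors

$$v:=\Lambda\hat u,\qquad\omega:=P^T\hat y+(\beta I-H)v$$

are determined by $H$ and the run. With residuals $\rho_j$ of norm at most $\epsilon$, the three block rows read

$$\begin{aligned}P\omega+S^T\hat\lambda&=\rho_1,\\ S\hat y-Pv&=\rho_2,\\ \Lambda\big((\beta I-H)^T\omega-\beta^2v-P^T\hat\lambda\big)&=e_1+\rho_3.\end{aligned} \tag{12}$$

Eliminating $\hat y$ and $\hat\lambda$ gives

$$\|\omega-(\beta I+\delta\Gamma)v\|\le g/2,\qquad \big\|\Lambda\big((\beta I+\delta\Gamma)^T\omega-\beta^2v\big)-e_1\big\|\le9/16. \tag{13}$$

Whenever $\|\rho\|\le3/4$, the definitions of $\mathcal H$ and $\eta$ show that $f:=\frac\eta{8g}\Lambda^{-1}(e_1+\rho)$ satisfies

$$\|f\|\le2,\qquad\|\Xi^{-1}f\|\ge\frac1{4\xi}-\frac{12m^2\eta}\xi=\frac1{8\xi}.$$

In Case I, (13) gives $\Gamma^T\omega=\frac{8g}{\eta\delta}f$ for such an $f$. Hence $\|\omega\|\ge g/\delta$ and $\|\Gamma^T\omega\|\le16\xi\|\omega\|$. Also $\|\omega-\delta\Gamma v\|\le\|\omega\|/2$, so

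$$\tfrac12\|\omega\|^2\le\delta\,\omega^T\Gamma v\le16\delta\xi\|\omega\|\|v\| .$$

It follows that $\|v\|\ge\delta^{-2}$ and $\|\Gamma v\|\le3\|\omega\|/(2\delta)\le48\xi\|v\|$.

In Case II we insert the first relation of (13) into the second, which adds at most $3/16$ to the error. This gives

$$(\Xi+\Delta)v=\frac{8g}{\eta\beta\delta}f,\qquad\Delta:=\frac\delta\beta\Gamma^T\Gamma,\qquad\|\Delta\|\le\xi^3.$$

As $\|\Xi^{-1}\Delta\|\le1$, we obtain $\|v\|\ge g/(2\eta\beta\delta\xi)$ and $\|\Xi v\|\le33\xi\|v\|$. The first relation of (13) now implies (10).

In both cases, therefore, $\Gamma\in\mathcal A(v,\omega)$ and

$$\|v\|\ge\xi^4\kappa,\qquad\|\omega\|\ge1/\delta. \tag{14}$$

If (R1) holds as well, then (4) and (12) give $v=-F^T\rho_2$ and $\omega=F'^T\rho_1$. With $A:=F^TF$ and $A':=F'^TF'$ this yields

$$v^TA^{-1}v\le\epsilon^2,\qquad\omega^TA'^{-1}\omega\le\epsilon^2. \tag{15}$$

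Call a value of $H$ together with a run *admissible* if (R1), (14), (15) and, in Case II, (10) hold. This property involves neither $\Gamma$ nor the unexplored part of $U$.

(iv) *Unexplored directions.* Suppose, for a contradiction, that

$$\ell\ln(1/r)\le\mathcal L-C_4\,m\ln M \tag{16}$$

with a large constant $C_4=C_4(r)$. For an admissible pair, let $a_1\le\dots\le a_{m-1}$ and $a_1'\le\dots\le a_{m-1}'$ be the eigenvalues of the compressions of $A$ to $v^\perp$ and of $A'$ to $\omega^\perp$. By Cramer's rule, $\prod_ia_i=\det A\cdot v^TA^{-1}v/\|v\|^2$, and similarly for $A'$. So (6) and (14)–(16) give

$$\prod_{i=1}^{m-1}a_ia'_{m-i}\le e^{O(m)}r^{-2\ell}\frac{\epsilon^4\delta^2}{\xi^8\kappa^2}\le M^{O(m)-2C_4m}\,\delta^{-2(m-1)}<\Big(\frac{c_1\xi}{4n^2\delta}\Big)^{2(m-1)} .$$

The last inequality holds for large $C_4$, because $n$ does not depend on $C_4$.

For $m=1$ it reads $1<1$, so no admissible pair exists. For $m\ge2$, some $i$ satisfies $(a_ia'_{m-i})^{1/2}\le c_1\xi/(4n^2\delta)$. Let $\mathcal V\subset v^\perp$ and $\mathcal W\subset\omega^\perp$ be spanned by the first $i$ and the first $m-i$ eigenvectors of the respective compressions. By (8), Proposition 3.4 applies to

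$$\psi_0(\Gamma):=\phi_0(H+\delta\Gamma),\qquad\psi(\Gamma):=\phi(H+\delta\Gamma).$$

(v) *Dependence of the input on $U$.* With respect to the product of Haar and Lebesgue measure, $(U,H)$ has the density

$$(U,h)\mapsto\delta^{-m^2}\pi\big((T(U)-h)/\delta\big). \tag{17}$$

For each fixed $h$, the explicit input is fixed and $U$ is Haar distributed under the reference measure. So Section 2.2 and Propositions 3.1 and 3.2 apply. Write $\mathbb E_h$ for the corresponding expectation over runs.

On $\mathcal H$, the matrix $H$ lies in a set of volume at most $(4g)^{m^2}$. Since $m^2\ln(1/\delta)=O(M^3)$, a large enough $C_3$ gives

$$\mathbb P(\Gamma\in\mathcal H,\ \text{(R1) or (R2) fails})\le e^{O(m^2)}\delta^{-m^2}e^{-C_3M^3}\le\xi/40. \tag{18}$$

(vi) *Conclusion.* Let $p_*$ be the probability that $\Gamma\in\mathcal H$ and that (3), (R1) and (R2) all hold. If $m=1$, then $p_*=0$ by (iii) and (iv). Otherwise we use (17), substitute $T=h+\delta\Gamma$, and apply (iii) and Propositions 3.2–3.4:

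$$\begin{aligned}p_*&\le\int\mathbb E_h\Big[\mathbf 1_{\rm admissible}\int_{\mathcal A(v,\omega)}\phi_0(h+\delta\Gamma)\,\pi(\Gamma)\,d\Gamma\Big]dh\\ &\le\frac{C_2}\xi\int\mathbb E_h\Big[\mathbf 1_{\rm admissible}\int_{\mathcal B}\phi(h+\delta\Gamma)\,\pi(\Gamma)\,d\Gamma\Big]dh\\ &\le\frac{C_2}\xi\,\mathbb P(\Gamma\in\mathcal B)\le C_2^4m^{14}\xi^2=C_2^4c_0\,\xi .\end{aligned}$$

For small $c_0$ this is at most $\xi/40$. Together with (18) it contradicts (11). Hence (16) is false. □

## 4. A RIGHT TRANSFORMATIONS ALGORITHM ATTAINING THE BOUND

The state half of the RT pre-processing computes

$$G:=\sum_{j<k}\mathfrak S^jB_2^T,\qquad R:=\mathfrak S^kB_2^T=B_2^T-SG .$$

Put $\mathcal Z_k:=\binom{-G}{I}$, $D_k:=\mathcal Z_k^TW\mathcal Z_k$ and $\hat B:=B_1-G^TQ$. The matrix $D_k$ is the approximate Schur complement $D(k)$ of [1], obtained here without adjoint steps.

We apply the right transformation $y=z-Gu$ and subtract $G^T$ times the first block row from the third. Then (1) becomes

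$$\begin{pmatrix}Q&S^T&\hat B^T\\ S&0&R\\ \hat B&R^T&D_k\end{pmatrix}\begin{pmatrix}z\\ \lambda\\ u\end{pmatrix}=\begin{pmatrix}b_y\\ b_\lambda\\ \hat b_u\end{pmatrix},\qquad\hat b_u:=b_u-G^Tb_y. \tag{19}$$

The coupling $R$ is now small, and one state and one adjoint step per iteration suffice.

**Algorithm 4.1. Right transformations with single inner steps**

% *Pre-processing:*
Compute $G$ and $R$ by $mk$ state steps, and form $D_k$, $\hat B$, $\hat b_u$.
Set $z:=0$, $\lambda:=0$, $u:=D_k^{-1}\hat b_u$.

% *Iteration:*
`for` $i=1:i_1$
  $(z,\lambda):=(\mathfrak Sz+b_\lambda-Ru,\ \ \mathfrak S^T\lambda+b_y-Qz-\hat B^Tu)$
  $u:=D_k^{-1}(\hat b_u-\hat Bz-R^T\lambda)$
`end`

% *Post-processing:*
`for` $i=1:i_2$
  $\lambda:=\mathfrak S^T\lambda+b_y-Qz-\hat B^Tu$
`end`

Return $(z-Gu,\lambda,u)$.

**Theorem 4.2. Sufficient number of subsolver steps**
*Let Assumption 2.1 hold, let $0<\epsilon\le1/2$ and $\mu:=1+\nu\kappa$, and let $c=c(r)>0$ be sufficiently small. Choose the least nonnegative integers $k,i_1,i_2$ with*

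$$w:=\chi r^k\le c/M,\qquad r^{i_1}\le c\,w\,\epsilon\sqrt{\mu/\kappa},\qquad r^{i_2}\le1/\mu .$$

*Then Algorithm 4.1 is well defined and achieves (3) with $\mathcal L/\ln(1/r)+O(m\ln M)$ steps.*

*Proof.* The number of steps is $mk+2i_1+i_2$, which has the stated size because $w\ge rc/M$. Let $\|b\|=1$. In the rest of the proof the $O$-constants do not depend on $c$. Note that $\chi^2=\kappa\mu$ and $\mu\le3\kappa$.

Since $0\preceq W+\nu I\preceq4I$, every vector $x$ with $x^TWx\ge0$ satisfies

$$\|Wx\|^2=O(x^TWx+\nu\|x\|^2). \tag{20}$$

For $x=\mathcal Zv$ this gives $\|W\mathcal Zv\|^2=O(\mu)\,v^TDv$. As $\|\mathcal Z_k-\mathcal Z\|\le gr^k$,

$$|v^T(D_k-D)v|=O(\chi r^k+\kappa r^{2k})\,v^TDv=O(w)\,v^TDv .$$

Hence $D_k\succeq D/2$. The first block of $W\mathcal Z_k$ is $\hat B^T$. Applying (20) to $\mathcal Z_kv$ and using $\|R\|\le r^k$, we get

$$\|\hat B^TD_k^{-1/2}\|=O(\sqrt\mu),\qquad\|RD_k^{-1/2}\|=O(w/\sqrt\mu). \tag{21}$$

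Let $\rho_y,\rho_\lambda$ be the residuals of the first two rows of (19). The third residual vanishes after each update of $u$. One iteration gives

$$\begin{aligned}\rho_\lambda^+&=(\mathfrak S+RD_k^{-1}\hat B)\rho_\lambda+RD_k^{-1}R^T\rho_y,\\ \rho_y^+&=(\hat B^TD_k^{-1}\hat B-Q)\rho_\lambda+(\mathfrak S^T+\hat B^TD_k^{-1}R^T)\rho_y .\end{aligned}$$

By (21), the quantity $e:=\|\rho_\lambda\|+(w/\mu)\|\rho_y\|$ satisfies $e^+\le(r+O(w))e$. Initially $\|D_k^{1/2}u\|=O(\sqrt\kappa)$, so $e=O(\sqrt{\kappa/\mu})$. Since $i_1w=O(1)$, the first loop ends with $e=O(cw\epsilon)$. In particular,

$$\|\rho_\lambda\|=O(c\epsilon),\qquad\|\rho_y\|=O(c\mu\epsilon).$$

The second loop leaves $\rho_\lambda$ unchanged and reduces $\|\rho_y\|$ to $O(c\epsilon)$. It moves $\lambda$ by $O(c\mu\epsilon)$, which creates a third residual of size $O(r^kc\mu\epsilon)=O(c\epsilon)$. Returning from (19) to (1) adds $G^T\rho_y$ to that residual. The total residual is $O(c\epsilon)$, and (3) follows for small $c$. □

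**Corollary 4.3.** *For fixed $r$, formula (2) holds. In particular, $\mathcal N\ln(1/r)/\mathcal L\to1$ if $m$ is fixed and $\kappa/\epsilon\to\infty$, and also whenever $\ln\kappa/\ln(m+1)\to\infty$.*

*Proof.* Combine Theorems 3.5 and 4.2. For the second limit use

$$m\ln M\le m\ln(2+m+\ln\kappa)+\sqrt{m\ln(1/\epsilon)}=o(\mathcal L).\qquad\square$$

**Example 4.4.** The original scheme cannot get by with an essentially smaller $k$. Let $n=m$, $\mathfrak S=rI$ and $B_2=\frac{1-r}2I$, so that $G=\frac{1-r^k}2I$. Let $W$ be the matrix of the form

$$\|y+Gu\|^2-\sqrt\nu\,u^T(y+Gu).$$

Then $W\succeq-\nu I$, the blocks have norm at most one, and

$$D_k=0,\qquad D=\big(r^{2k}/4+\sqrt\nu\,r^k/2\big)I.$$

If $r^k\ge2/\chi$, then $D\succeq(\chi^{-2}+\sqrt\nu/\chi)I\succeq\kappa^{-1}I$. So Assumption 2.1 holds, but [1, Algorithm 5.1] breaks down. A value of $k$ that works on the whole class must have $r^k<2/\chi$. The $2m$ subproblems in the pre-processing of that algorithm then cost at least $2m\ln\chi/\ln(1/r)-O(m)$ steps. ◇

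**Comments & Discussion:**

- Algorithm 4.1 reduces the term $2m\ln\chi$ of Example 4.4 to $m\ln\chi$. In the limits of Corollary 4.3 no further constant factor can be gained. This applies to the matrix-free version in [1, Section 6], to one-shot methods, and to Krylov methods with any strategy of inner tolerances or recycling, as long as they access $S$ only through steps.
- Negative curvature of size $\nu\le1/\kappa$ has no effect on the leading terms. Beyond this threshold it adds $\frac m2\ln(\nu\kappa)$ to $\mathcal L$, up to $O(m)$.
- The hard iteration matrices are normal, with spectral radius $r$. The lower bound therefore also holds under the spectral radius hypothesis of [1]. The upper bound uses $\|\mathfrak S\|\le r$.
- The result concerns the worst case over an algebraic class, not a particular PDE. It does not determine the coefficient of $m$ when $\kappa$ is only polynomial in $m$, because the remainder is then as large as $m\ln\chi$. Nor does it give the constant for the subclass of symmetric $\mathfrak S$, where Chebyshev acceleration is available.
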